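\documentclass[journal,letterpaper,final,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\bs{\mathbf{s}}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\title{Polarization by rearrangement: one kernel for all finite alphabets and all input distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A polarizing kernel is given that depends neither on the input alphabet nor on the input distribution. It takes three real numbers and exchanges the first two if the third separates them. Since it only rearranges its arguments, it preserves every i.i.d.\ law. It is shown that for every memoryless channel and every input distribution $P$ that is finitely supported, or countably supported with finite entropy, the synthetic channels polarize to the two levels $0$ and $H(P)$. For finite alphabets the unpolarized fraction decays polynomially in the block-length $N$, with an exponent that depends on the smallest input probability. A larger kernel built from the same gate gives constant-composition polar codes that achieve the true capacity of any finite-input memoryless channel under successive cancellation decoding, with a polynomial gap to capacity and error probability $N^{-A}$. Its size depends only on $A$ and the smallest input probability. An outer code lowers the error probability to $2^{-N^\beta}$ for any $\beta<1$. Finally, it is shown that a single two-body gate, the square root of the swap, polarizes every finite-dimensional quantum channel under every full-rank input state, at a polynomial speed that depends only on that state.
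\end{abstract}
\begin{IEEEkeywords}
Capacity-achieving codes, channel polarization, constant-composition codes, Fredkin gate, partial swap.
\end{IEEEkeywords}

\section{Polarization}
\label{sec:review}

Ar{\i}kan's polar codes~\cite{Arikan} attain the mutual information of a binary-input channel under the uniform input distribution. \c Sa\c so\u glu, Telatar and Ar{\i}kan~\cite{STA} carried the method over to all discrete memoryless channels, with a construction that changes from case to case. They add modulo $q$ when the alphabet size $q$ is prime, and use random permutations or several levels of coding when it is not. To approach the true capacity, they imitate the optimal input distribution by a uniform distribution on a larger alphabet.

Deterministic kernels are now known for each finite alphabet~\cite{Sasoglu}. The polarizing matrices over finite fields~\cite{MoriTanaka} and the polarizing binary operations~\cite{Nasser} have been classified, and nonlinear kernels have been studied~\cite{Presman}. These kernels are designed around the uniform distribution. Non-uniform inputs are usually handled by polarizing the input source along with the channel, so that the encoder itself runs successive cancellation on the input probabilities~\cite{Sutter,HondaYamamoto,WangDuursma}; see~\cite{MHU} for this and other methods. On infinite alphabets addition behaves differently: on the integers~\cite{HAT} and on the torus~\cite{SGKW} it sends almost all indices to a single level.

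The purpose of this note is to show that one fixed kernel serves all finite alphabets and all input distributions, with no algebra, no randomization and no alphabet extension. The kernel is a version of the conservative gate of Fredkin and Toffoli~\cite{FT}. It polarizes at polynomial speed on finite alphabets (Theorem~\ref{thm:finite}), and it polarizes to two levels on countable alphabets when the input entropy is finite (Theorem~\ref{thm:countable}). An enlarged kernel, whose size depends on the smallest input probability, yields capacity-achieving polar codes in which all codewords are permutations of one word (Theorem~\ref{thm:code}). The same principle gives one $2\times2$ kernel for all finite-dimensional quantum channels and full-rank input states (Theorem~\ref{thm:quantum}). To our knowledge, no kernel was previously known to polarize while keeping a general non-uniform input law fixed. Our exponents are not optimized, and they are far from those of~\cite{WangDuursma}.

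That the order of two unequal i.i.d.\ symbols is a fair bit, whatever their law, is von Neumann's observation~\cite{vN}. Garivier~\cite{Garivier} has recently compared its iterated form with source polarization, for sources without side information.

We first describe the recursive construction in the generality we need. Let $\cX\subset\mathbb R$ be finite or countable, with at least two elements. Let $P$ be a distribution that is positive on $\cX$ and has $H(P)<\infty$. Logarithms are natural. For a channel $W$ with input $X\sim P$ and output $Y$, put
$$
I(W)=I(X;Y),\qquad H(W)=H(X|Y)=H(P)-I(W).
$$
The output alphabet is arbitrary; when it is not discrete, sums over it are integrals of densities.

Let $g\colon\cX^\ell\to\cX^\ell$ be a bijection that preserves the product law $P^\ell$. Let $U_1,\dots,U_\ell$ be i.i.d.\ with law $P$, and send $X_1^\ell=g(U_1^\ell)$ through $\ell$ independent copies of $W$. Let $W^{(i)}$ be the channel $U_i\to(Y_1^\ell,U_1^{i-1})$. Its input law is again $P$. Both $U_1^\ell$ and $X_1^\ell$ are i.i.d., so the chain rule gives
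\begin{equation}
\label{eq:chain}
\sum_{i=1}^\ell I(W^{(i)})=\ell\, I(W).
\end{equation}
Repeating the step $n$ times produces $N=\ell^n$ channels $W^\bs$, $\bs\in\{1,\dots,\ell\}^n$.

These channels belong to the following transform $g^{(n)}$ of $\cX^N$, where $g^{(0)}$ is the identity. Cut the input into consecutive groups of $\ell$ symbols and apply $g$ to each group. For each $j\le\ell$, collect the $j$th outputs of all groups and apply $g^{(n-1)}$ to them. If $U_1^N$ is i.i.d.\ with law $P$ and $g^{(n)}(U_1^N)$ is sent over $W$, then by induction the channels $U_i\to(Y_1^N,U_1^{i-1})$ are the $W^\bs$ in lexicographic order. For finite $\cX$, both $g^{(n)}$ and the successive cancellation decoder spend a bounded number of operations on each copy of $g$. Each therefore takes $O(N\log N)$ operations.

The speed of polarization will be measured with
$$
f(x)=\sqrt{x(1-x)},\qquad 0\le x\le1,
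$$
following~\cite{GX,GV}. The next lemma is a form of their argument.

\begin{lemma}
\label{lem:contract}
Let $0<\kappa\le1$, and let $x_1,\dots,x_\ell\in[0,1]$ have mean $x$. If $|x_i-x|\ge\kappa x(1-x)$ for some $i$, then
$$
\frac1\ell\sum_{j=1}^\ell f(x_j)\le\Bigl(1-\frac{\kappa^2}{18\ell}\Bigr)f(x).
$$
\end{lemma}
\begin{proof}
We may assume $0<x<1$ and, by symmetry, $x_i>x$. For every $y\in[0,1]$,
$$
\frac{f(y)}{f(x)}=\frac12\Bigl(\frac yx+\frac{1-y}{1-x}\Bigr)
-\frac12\Bigl(\sqrt{\frac yx}-\sqrt{\frac{1-y}{1-x}}\Bigr)^2 .
$$
The first term averages to $1$ over $y=x_1,\dots,x_\ell$. At $y=x_i$ the difference of square roots is at least $\sqrt{1+\kappa(1-x)}-\sqrt{1-\kappa x}\ge\kappa/3$.
\end{proof}

\section{Polarization for arbitrary input distributions}
\label{sec:classical}

Say that $c$ \emph{separates} $a$ and $b$ if
$$
\min\{a,b\}<c\le\max\{a,b\},
$$
that is, if exactly one of $a,b$ is smaller than $c$. The basic kernel is
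\begin{equation}
\label{eq:gate}
g_1(a,b,c)=\begin{cases}(b,a,c)&\text{if $c$ separates $a$ and $b$,}\\
(a,b,c)&\text{otherwise.}\end{cases}
\end{equation}
On $\{0,1\}$ this is the Fredkin gate.

More generally, for $m\ge1$ we define a kernel $g_m$ of size $\ell=3m$. Its first $2m$ arguments form the \emph{pairs} $(u_1,u_2),\dots,(u_{2m-1},u_{2m})$, and its last $m$ arguments are the \emph{controls}. The controls stay in place. The two entries of a pair are exchanged if an odd number of controls separate them. Separation does not depend on the order within a pair, so $g_m$ is its own inverse. Since $g_m(u)$ is a rearrangement of $u$, it preserves $P^\ell$ for every $P$. Throughout this section the kernel is $g_m$. Values $m>1$ are needed only for the coding theorem.

Write $W_a=W(\cdot|a)$, and let $p=P_{X|Y}(\cdot|Y)$ be the posterior, which is a random distribution on $\cX$. For $a,b\in\cX$ define
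$$
Z_{ab}=\sum_y\sqrt{W_a(y)W_b(y)},\qquad G_{ab}=E[p(a)p(b)].
$$
As noted in~\cite[Lemma~4]{STA}, $\sqrt{1-Z_{ab}}$ satisfies the triangle inequality, since it equals $\|\sqrt{W_a}-\sqrt{W_b}\|_2/\sqrt2$. When $\cX$ is finite we also put $q=|\cX|$, $\theta=\min_aP(a)$, and
$$
G=\sum_{a<b}G_{ab},\qquad D=\max_{a,b}\,(1-Z_{ab}),\qquad
Z(W)=\sum_{a\ne b}\sqrt{P(a)P(b)}\,Z_{ab}.
$$
Note that $q\le1/\theta$. Let $h$ be the binary entropy function.

\begin{proposition}
\label{prop:relations}
A binary-input channel with Bhattacharyya parameter $z$ and input law $(1-t,t)$ has mutual information at least
\begin{equation}
\label{eq:binary}
\max\Bigl\{2t(1-t)(1-z),\ h(t)-z\sqrt{2t(1-t)}\Bigr\}.
\end{equation}
If $\cX$ is finite, and $P_e(W)$ is the error probability of the maximum a posteriori decision, then
\begin{gather}
I(W)\le4qD,\label{eq:ID}\\
2G\le H(W)\le E\sum_c\sqrt{2p(c)(1-p(c))}\le2\sqrt{qG},\label{eq:HG}\\
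P(a)P(b)Z_{ab}^2\le G_{ab},\qquad P_e(W)\le Z(W)\le q\sqrt{H(W)}.\label{eq:ZG}
\end{gather}
\end{proposition}

The proof is in the Appendix.

The analysis rests on the last synthetic channel. Its receiver knows the pairs as they were before the exchange and sees them, through noise, after it. It thereby learns something about the control. Put
$$
\Delta(W)=I(W^{(\ell)})-I(W).
$$

\begin{lemma}
\label{lem:gain}
For every $m\ge1$,
\begin{equation}
\label{eq:cut}
\Delta(W)\ge4\sum_{c<c'}G_{cc'}\sum_{a\in[c,c')}\ \sum_{b\notin[c,c')}P(a)P(b)(1-Z_{ab}),
\end{equation}
where all letters range over $\cX$. If $\cX$ is finite, then also
\begin{equation}
\label{eq:low}
\Delta(W)\ge2\theta^2H(W)-\sqrt{2q}\,H(W)^{3/2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $X_\ell=U_\ell$, and $U_1^{\ell-1}$ is independent of $(U_\ell,Y_\ell)$. Hence
$$
\Delta(W)=I(U_\ell;Y_1^{\ell-1}\mid U_1^{\ell-1},Y_\ell)\ge I(U_\ell;Y_1,Y_2\mid U_1^{\ell-1},Y_\ell).
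$$
Fix $U_1^{\ell-1}$ with $\{U_1,U_2\}=\{a,b\}$, $a<b$. Fix also $Y_\ell$, and let $p$ be the posterior of $U_\ell$. The event that $U_\ell$ separates $a$ and $b$ has probability
$$
t_{ab}=\sum_{a<c\le b}p(c).
$$
The law of $(Y_1,Y_2)$ is one of $W_a\times W_b$ and $W_b\times W_a$ on this event, and the other on its complement. These two laws form a binary-input channel with Bhattacharyya parameter $Z_{ab}^2$. Let $I_{ab}(t)$ be its mutual information under the input law $(1-t,t)$; by symmetry it does not matter which law is listed first. Then
\begin{equation}
\label{eq:gain}
\Delta(W)\ge2\sum_{a<b}P(a)P(b)\,E[I_{ab}(t_{ab})].
\end{equation}

The product $t_{ab}(1-t_{ab})$ is the sum of $p(c)p(c')$ over those $c<c'$ of which exactly one separates $a$ and $b$. This happens precisely when exactly one of $a,b$ lies in $[c,c')$. The first bound in~\eqref{eq:binary}, together with $1-Z_{ab}^2\ge1-Z_{ab}$, now turns~\eqref{eq:gain} into~\eqref{eq:cut}.

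For~\eqref{eq:low}, keep in~\eqref{eq:gain} only the terms in which $a$ and $b$ are consecutive letters. For these, $t_{ab}=p(b)$, and $b$ runs over all letters but the smallest. The indicators of the events $\{X=b\}$ determine $X$, so $E\sum_bh(p(b))\ge H(W)$. The second bound in~\eqref{eq:binary} and the first bound in~\eqref{eq:ZG} give
$$
\Delta(W)\ge2\theta^2H(W)-2G\,E\sum_b\sqrt{2p(b)(1-p(b))}.
$$
By~\eqref{eq:HG}, the last term is at most $4\sqrt q\,G^{3/2}\le\sqrt{2q}\,H(W)^{3/2}$.
\end{proof}

Inequality~\eqref{eq:cut} does the work that primality does in~\cite{STA}. Any two letters $c<c'$ that the receiver confuses cut the alphabet into two non-empty parts. There is a gain unless all letters on opposite sides look alike, and in that case the channel is useless. Not every extension of the Fredkin gate has this property:

\begin{example}
Let $\cX=\{1,2,3\}$, and exchange $a$ and $b$ when $c\ge\max\{a,b\}$. Let $W$ reveal only whether its input is $3$. If exactly one entry of the pair is $3$, the receiver knows whether the exchange took place. Otherwise the exchange does not alter the posterior of the triple. So all three synthetic channels are equivalent to $W$, and this kernel does not polarize.
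\end{example}

\subsection{Special case: Finite input alphabets}

\begin{theorem}
\label{thm:finite}
Let $\cX$ be finite, $\theta=\min_aP(a)$, $m\ge1$ and $\ell=3m$. Put $\eta=1-\theta^{20}/(5000\ell)$. Under the kernel $g_m$, every channel $W$ satisfies
$$
\frac1{\ell^n}\sum_{\bs\in\{1,\dots,\ell\}^n}f\Bigl(\frac{I(W^\bs)}{H(P)}\Bigr)\le\eta^n
\qquad\text{for all }n\ge0.
$$
\end{theorem}

The theorem will follow from a linear bound on the gain.

\begin{lemma}
\label{lem:linear}
If $\cX$ is finite, then $\Delta(W)\ge\theta^9I(W)H(W)/16$.
\end{lemma}
\begin{proof}
If $H(W)\le\theta^4/(2q)$, then~\eqref{eq:low} gives $\Delta(W)\ge\theta^2H(W)$. This suffices because $I(W)\le\log q\le1/\theta$.

Suppose now that $H(W)>\theta^4/(2q)$. Fix $c<c'$, and choose $a,b$ with $1-Z_{ab}=D$. Either $a$ and $b$ are on opposite sides of the cut defined by $[c,c')$, or there is a letter $e\in\{c,c'\}$ opposite to both. In the second case the triangle inequality gives $D\le2(1-Z_{ae})+2(1-Z_{be})$. In both cases the inner double sum in~\eqref{eq:cut} is at least $\theta^2D/2$. By~\eqref{eq:ID} and~\eqref{eq:HG},
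$$
\Delta(W)\ge2\theta^2GD\ge\frac{\theta^2I(W)H(W)^2}{8q^2}\ge\frac{\theta^6I(W)H(W)}{16q^3}.
$$
It remains to use $q\le1/\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $x=I(W)/H(P)$ and $x_i=I(W^{(i)})/H(P)$. By~\eqref{eq:chain}, the $x_i$ have mean $x$. Since $H(P)\ge-\log(1-\theta)\ge\theta$, Lemma~\ref{lem:linear} gives $x_\ell-x\ge(\theta^{10}/16)\,x(1-x)$. By Lemma~\ref{lem:contract}, the mean of the $f(x_i)$ is at most $\eta f(x)$. All synthetic channels have the same input law $P$, so this bound can be applied at each of the $n$ levels.
\end{proof}

\subsection{Countable input alphabets}

A countably infinite set carries no uniform distribution, but the kernel~\eqref{eq:gate} does not need one. The next theorem applies, for instance, to geometric and discrete Gaussian inputs.

\begin{theorem}
\label{thm:countable}
Let $\cX\subset\mathbb R$ be finite or countable and let $H(P)<\infty$. Under the kernel $g_m$, for every $m\ge1$, every channel $W$ and every $0<\delta<H(P)/2$,
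$$
\lim_{n\to\infty}\frac{\#\{\bs\colon I(W^\bs)\ge H(P)-\delta\}}{\ell^n}=\frac{I(W)}{H(P)},\qquad
\lim_{n\to\infty}\frac{\#\{\bs\colon I(W^\bs)\le\delta\}}{\ell^n}=1-\frac{I(W)}{H(P)}.
$$
\end{theorem}
\begin{proof}
We claim that $\Delta$ is at least some $\epsilon>0$ on all channels with $I\in(\delta,H(P)-\delta)$. If not, take a sequence of such channels along which $\Delta\to0$. For any channel,
\begin{equation}
\label{eq:series}
H(W)=\sum_cE[-p(c)\log p(c)].
\end{equation}
By Jensen's inequality the term for $c$ is at most $-P(c)\log P(c)$, which is summable. So limits in~\eqref{eq:series} may be taken term by term.

Suppose first that $G_{cc'}\to0$ for all $c\ne c'$. Since $G_{cc'}\le P(c')$, dominated convergence gives $E[p(c)(1-p(c))]=\sum_{c'\ne c}G_{cc'}\to0$ for each $c$. Then each term of~\eqref{eq:series} tends to $0$. So $I\to H(P)$, a contradiction.

Otherwise, some $G_{cc'}$ with $c<c'$ is bounded away from $0$ along a subsequence. Along it, \eqref{eq:cut} forces $Z_{ab}\to1$ whenever $a\in[c,c')$ and $b\notin[c,c')$. By the triangle inequality, $Z_{ab}\to1$ for all $a,b$, and hence $\|W_a-W_b\|_1\to0$. It follows that
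$$
E|p(a)-P(a)|\le P(a)\sum_bP(b)\|W_a-W_b\|_1\to0 .
$$
Then the term for $a$ in~\eqref{eq:series} tends to $-P(a)\log P(a)$. So $I\to0$, again a contradiction. This proves the claim.

Let $B_1,B_2,\dots$ be i.i.d.\ and uniform on $\{1,\dots,\ell\}$, and let $I_n=I(W^{B_1,\dots,B_n})$. By~\eqref{eq:chain} this is a bounded martingale, so $\sum_nE(I_{n+1}-I_n)^2<\infty$. By the claim,
$$
E(I_{n+1}-I_n)^2\ge\frac{\epsilon^2}\ell\Pr\bigl(I_n\in(\delta,H(P)-\delta)\bigr).
$$
So this probability tends to $0$ for every $\delta$. The two limits follow because $E[I_n]=I(W)$.
\end{proof}

\subsection{Codes that achieve the true capacity}

A code is specified by an information set $\cA\subset\{1,\dots,N\}$, a frozen word $u_{\cA^c}$, and a type class $\cC\subset\cX^{\cA}$. The messages are the words $u_\cA\in\cC$, and the codewords are $g_m^{(n)}(u)$. Since $g_m^{(n)}$ only rearranges, all codewords have the same type. The encoder performs comparisons and exchanges, and never computes a probability. Messages given as integers can first be converted to words of $\cC$ by enumerative coding~\cite{Cover}; we do not count the cost of this conversion.

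\begin{theorem}
\label{thm:code}
For all $0<\theta\le1/2$ and $A>0$ there are $m$, $\mu$ and $N_0$ with the following property. Let $P$ give probability at least $\theta$ to each letter of $\cX$, let $W$ be any channel, and let $N=(3m)^n\ge N_0$. Then there is a code of the above form such that
\begin{enumerate}
\item[(i)] its rate is at least $I(W)-N^{-1/\mu}$;
\item[(ii)] its average block error probability under successive cancellation decoding is at most $N^{-A}$;
\item[(iii)] the common type of its codewords is within $N^{-1/3}$ of $P$ in each coordinate.
\end{enumerate}
Encoding and decoding take $O(N\log N)$ operations, with a constant depending on $\theta$ and $A$.
\end{theorem}

To achieve the capacity of a finite-input channel, take for $P$ an optimal input distribution and for $\cX$ its support. The proof needs the good channels to be more reliable than Theorem~\ref{thm:finite} guarantees. This is the reason for taking $m$ large.

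\begin{lemma}
\label{lem:Z}
Let $P(a)\ge\theta$ for all $a$, and put $\gamma=(1-2\theta^2)^m$. If $Z(W)\le\gamma/\ell^2$, then $Z(W^{(i)})\le\ell^2Z(W)$ for all $i$, and $Z(W^{(i)})\le2\gamma Z(W)$ for $i>2m$.
\end{lemma}
\begin{proof}
Write $Z=Z(W)$. The square root is subadditive, and $P^\ell(u)=P^\ell(g_m(u))$. Therefore
\begin{align*}
Z(W^{(i)})&=\sum_{u_1^{i-1},\,y}\ \sum_{a\ne b}\sqrt{\Pr(u_1^{i-1},U_i=a,y)\Pr(u_1^{i-1},U_i=b,y)}\\
&\le\sum_{u,u'}\ \prod_{j=1}^\ell\sqrt{P(x_j)P(x'_j)}\,Z_{x_jx'_j}.
\end{align*}
Here $x=g_m(u)$ and $x'=g_m(u')$, and the last sum is over the $u,u'$ that first differ at position $i$. Summed over all $(x,x')$ at Hamming distance $w$, the product equals $\binom\ell wZ^w$. So distance $1$ contributes at most $\ell Z$. Since $\ell Z\le1$, the larger distances contribute at most $(\ell Z)^2\le\gamma Z$. This gives the first bound.

Let $i>2m$, so that $x_i=u_i\ne u'_i=x'_i$. If $x$ and $x'$ are at distance $1$, then all other controls agree, and so $u$ and $u'$ differ only at $i$. No pair can then consist of the two letters $x_i,x'_i$. Indeed, only the larger of these letters separates such a pair, so the pair would be exchanged in exactly one of $x,x'$. For given $x_i,x'_i$, the probability under $P^{\ell-1}$ that no pair consists of these letters is at most $\gamma$. So distance $1$ contributes at most $\gamma Z$.
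\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
All constants below depend only on $\theta$ and $A$. Put $b=8(A+3+1/\theta)$, and choose $m$ so large that $2\gamma\le\ell^{-b}$. With $B_1,B_2,\dots$ as before, let
$$
x_t=I(W^{B_1,\dots,B_t})/H(P),\qquad Z_t=Z(W^{B_1,\dots,B_t}),\qquad k=\lfloor n/2\rfloor.
$$
Theorem~\ref{thm:finite} gives $E\min\{x_k,1-x_k\}\le\eta^k$. Since $E[x_k]=x_0$, it follows that $\Pr(x_k>1/2)\ge x_0-\eta^k$. By Markov's inequality, $1-x_k\le\eta^{k/2}$ with probability at least $x_0-2\eta^{k/2}$. On this event $Z_k=O(\eta^{k/4})$ by~\eqref{eq:ZG}.

For $t>k$, let $\xi_t=\ell^{-b}$ if $B_t>2m$ and $\xi_t=\ell^2$ otherwise. By Lemma~\ref{lem:Z}, $Z_t\le\xi_tZ_{t-1}$ whenever $Z_{t-1}\le z_0:=\gamma/\ell^2$. Define $\alpha$ by $\ell^{2\alpha}=9/8$. Then
$$
E[\xi_t^\alpha]=\tfrac34+\tfrac13(8/9)^{b/2}<1 .
$$
Apply the maximal inequality for nonnegative supermartingales, conditionally on $B_1,\dots,B_k$. The products $Z_k\xi_{k+1}\cdots\xi_t$, $t\ge k$, all stay at most $z_0$, except with probability $(Z_k/z_0)^\alpha$. By Hoeffding's inequality, at least a quarter of $B_{k+1},\dots,B_n$ exceed $2m$, except with probability $e^{-(n-k)/72}$. When both events occur,
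$$
Z_n\le\ell^{(2-b/4)(n-k)}\le N^{1-b/8}\le N^{-(A+q+2)}.
$$
Let $\cA$ be the set of indices whose channels have $Z\le N^{-(A+q+2)}$, and let $K=|\cA|$. We have shown that $K/N\ge I(W)/H(P)-O(N^{-c})$ for some $c>0$.

If $U_1^N$ is i.i.d.\ with law $P$ and the decoder knows $U_{\cA^c}$, then by~\eqref{eq:ZG} and the union bound, successive cancellation fails with probability at most $N^{-(A+q+1)}$. Let $\cC$ be a type class whose letter counts differ from $KP(a)$ by less than $1$. The standard bounds on type classes give $P^K(\cC)\ge c'N^{-q}$ for a constant $c'>0$, and $\log|\cC|\ge KH(P)-O(\log N)$. This proves~(i) for large $\mu$ and $N_0$.

Conditioned on $U_\cA\in\cC$, the message is uniform on $\cC$ and independent of the frozen word, and the error probability is $O(N^{-A-1})$. By Markov's inequality, a frozen word drawn from $P^{N-K}$ satisfies~(ii) with probability $1-O(1/N)$. By Chebyshev's inequality it satisfies~(iii) with probability $1-O(N^{-1/3})$. For large $N$, some frozen word satisfies both.
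\end{proof}

\section{Polarization for arbitrary quantum input states}
\label{sec:quantum}

Quantum channels are known to polarize under randomly chosen Clifford gates when the input is maximally mixed~\cite{DGMS,GMS}. This parallels the randomized construction of~\cite{STA}. Here too a single gate suffices for all dimensions and input states. An exchange can now be performed in superposition, so no control is needed.

Let $\rho$ be a positive definite density matrix on $\mathbb C^d$, $d\ge2$, with entropy $S(\rho)$ and a purification $\varphi$ on $R\otimes\mathbb C^d$. For a channel $\cN$ from $\mathbb C^d$ to a finite-dimensional system $B$, let $I(\cN)$ be the mutual information $I(R;B)$ of $(\mathrm{id}\otimes\cN)(\varphi)$. It ranges from $0$ for a useless channel to $2S(\rho)$ for a perfect one. Let $F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and let
$$
V=(\one+iF)/\sqrt2 .
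$$
Up to a phase, $V$ is a square root of $F$. It is the balanced partial swap that appears in the entropy power inequality of~\cite{ADO}. It commutes with $\rho\otimes\rho$ for every $\rho$. As in~\cite{DGMS}, define
$$
\cN^-(\omega)=\cN^{\otimes2}\bigl(V(\omega\otimes\rho)V^\dagger\bigr),\qquad
\cN^+(\omega)=(\mathrm{id}_{R}\otimes\cN^{\otimes2})\bigl(V(\varphi\otimes\omega)V^\dagger\bigr),
$$
where $V$ acts on the two channel inputs. The state $V\varphi^{\otimes2}V^\dagger$ purifies $\rho\otimes\rho$, and its two reference systems are independent. So the chain rule gives $I(\cN^-)+I(\cN^+)=2I(\cN)$.

\begin{theorem}
\label{thm:quantum}
For every $d\ge2$ and every positive definite density matrix $\rho$ on $\mathbb C^d$, there are $C<\infty$ and $\eta<1$ such that every channel $\cN$ with finite-dimensional output satisfies
$$
\frac1{2^n}\sum_{\bs\in\{+,-\}^n}f\Bigl(\frac{I(\cN^\bs)}{2S(\rho)}\Bigr)\le C\eta^n\qquad\text{for all }n\ge0 .
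$$
\end{theorem}

This is a polarization theorem only; we make no claim about quantum decoding.

The output dimension grows along the recursion. We therefore track an operator on the input side, as in the tensorization of maximal correlation~\cite{Witsenhausen,Beigi}. In this section $\theta$ is the smallest eigenvalue of $\rho$, and constants depend only on $\rho$. Give the $d\times d$ matrices the inner product $\langle a,b\rangle_\rho=\tr(\rho^{1/2}a^\dagger\rho^{1/2}b)$, so that $\one^\perp=\{a\colon\tr(\rho a)=0\}$. Restrict $B$ to the support of $\sigma=\cN(\rho)$, and put
$$
Ma=\sigma^{-1/2}\cN(\rho^{1/2}a\rho^{1/2})\sigma^{-1/2},\qquad T=M^*M .
$$
The adjoint $M^*$ is taken with respect to $\langle\cdot,\cdot\rangle_\rho$ and $\langle\cdot,\cdot\rangle_\sigma$. It is $\cN$ in the Heisenberg picture, while $M$ is the Petz recovery channel $\cR$ in the Heisenberg picture. Thus $T$ is the Heisenberg form of $\cR\circ\cN$. It is unital, completely positive and positive semidefinite, so its eigenvalues lie in $[0,1]$. Let $\lambda(T)$ be its largest eigenvalue on $\one^\perp$.

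Since $V$ commutes with $\rho\otimes\rho$, the map $Ja=V(a\otimes\one)V^\dagger$ is a unital isometry. For the same reason, the operators that belong to $\cN^-$ are
\begin{equation}
\label{eq:Phi}
(M\otimes M)J\qquad\text{and}\qquad\Phi(T):=J^*(T\otimes T)J .
\end{equation}
Expanding gives $2Ja=a\otimes\one+\one\otimes a+i(\one\otimes a-a\otimes\one)F$. Hence for every matrix $b$,
\begin{equation}
\label{eq:slice}
2\tr_2\bigl[(Ja)(\one\otimes b)\bigr]=(\tr b)\,a+\tr(ab)\one+i[b,a].
\end{equation}
Take $b=\rho$, and use $F(Ja)F=a\otimes\one+\one\otimes a-Ja$ for the other factor. For $a\in\one^\perp$ we obtain the orthogonal decomposition
\begin{equation}
\label{eq:decomp}
Ja=\Lambda_+a\otimes\one+\one\otimes\Lambda_-a+\Gamma a,\qquad
\Lambda_\pm a=\tfrac12\bigl(a\pm i[\rho,a]\bigr),\qquad\Gamma a\in\one^\perp\otimes\one^\perp .
\end{equation}
Let $e_{rs}$ be the matrix units in an eigenbasis of $\rho$, and let $\rho_r$ be the eigenvalues. The matrices $a_{rs}=e_{rs}-\rho_r\delta_{rs}\one$ span $\one^\perp$. The maps $\Lambda_\pm$ multiply $a_{rs}$ by $\frac12(1\pm i(\rho_r-\rho_s))$. The squared moduli of these two numbers add up to
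\begin{equation}
\label{eq:weight}
\tfrac12\bigl(1+(\rho_r-\rho_s)^2\bigr)\le1-\theta .
\end{equation}
Write $\cN_k$ for the channel obtained from $\cN$ by $k$ minus steps.

\begin{lemma}
\label{lem:middle}
For every $\delta>0$, the operator $T$ of $\cN$ satisfies $\lambda(\Phi^k(T))\to0$ as $k\to\infty$, uniformly over all $\cN$ with $I(\cN)\le2S(\rho)-\delta$.
\end{lemma}
\begin{proof}
Let $\cT$ be the closure of the set of operators $T$ of these channels. It is compact. Its members are self-adjoint with spectrum in $[0,1]$, fix $\one$, and commute with $a\mapsto a^\dagger$. By continuity, so do their images under powers of $\Phi$. The identity map is not in $\cT$. Indeed, $I(\cN)\ge I(\cR\circ\cN)$ by data processing, and the right side is a continuous function of $T$ that equals $2S(\rho)$ at the identity.

We claim that $\lambda(\Phi^2(T))<1$ on $\cT$. Let $E_j$ be the space fixed by $\Phi^j(T)$. If $a\in E_{j+1}$, then $Ja\in E_j\otimes E_j$ by~\eqref{eq:Phi}. So the right side of~\eqref{eq:slice} lies in $E_j$ for all $b$. Taking $b=\one$ shows that $a\in E_j$, and then $[b,a]\in E_j$ for all $b$.

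If the claim fails, $E_2$ contains a Hermitian matrix $a$ that is not scalar. Then $E_0$ contains $\one$ and all double commutators $[b',[b,a]]$. Suppose $\tr(xy)=0$ for all $y\in E_0$. Then $x$ commutes with every $[b,a]$. In an eigenbasis of $a$, these commutators include all matrix units that join distinct eigenvalues, and such units generate the full matrix algebra. So $x$ is scalar, and $\tr x=0$ gives $x=0$. Thus $E_0$ is the whole space and $T$ is the identity, a contradiction.

By compactness, $\lambda(\Phi^2(T))$ is bounded away from $1$ on $\cT$. The off-diagonal units $e_{rs}$ are orthogonal to each other and to the diagonal matrices. Hence~\eqref{eq:weight} gives $\|\Lambda_+a\|_\rho^2+\|\Lambda_-a\|_\rho^2\le(1-\theta)\|a\|_\rho^2$ on $\one^\perp$. By~\eqref{eq:Phi} and~\eqref{eq:decomp}, each further application of $\Phi$ replaces $\lambda$ by at most $(1-\theta)\lambda+\theta\lambda^2$. The lemma follows.
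\end{proof}

\begin{proposition}
\label{prop:chi}
There are a nonnegative channel parameter $\chi(\cN)$ and constants $C_1,\chi_0>0$ such that
$$
C_1^{-1}\chi(\cN)\le I(\cN)\le C_1\chi(\cN),\qquad\chi(\cN)\le C_1\lambda(T),
$$
and such that $\chi(\cN^-)\le(1-\theta/2)\chi(\cN)$ whenever $\chi(\cN)\le\chi_0$.
\end{proposition}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Let $\delta=\min\{\chi_0/C_1,S(\rho)\}$. If $I(\cN)\le\delta$, Proposition~\ref{prop:chi} gives $I(\cN_k)\le C_1^2(1-\theta/2)^kI(\cN)$. If $\delta\le I(\cN)\le2S(\rho)-\delta$, then $I(\cN_k)\le C_1^2\lambda(\Phi^k(T))$, which tends to $0$ uniformly by Lemma~\ref{lem:middle}. So there is a $k$, depending only on $\rho$, such that
\begin{equation}
\label{eq:half}
I(\cN_k)\le\tfrac12I(\cN)\qquad\text{whenever }I(\cN)\le2S(\rho)-\delta .
\end{equation}

For the remaining channels we pass to the complementary channel $\cN^c$, which satisfies $I(\cN^c)=2S(\rho)-I(\cN)$. The environment of $\cN^+$ consists of the environments of the two copies of $\cN$. Hence
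$$
(\cN^+)^c(\omega)=(\cN^c)^{\otimes2}\bigl(V(\rho\otimes\omega)V^\dagger\bigr).
$$
Since $V$ commutes with $F$, this is $(\cN^c)^-$ with its two outputs interchanged. So if $I(\cN)>2S(\rho)-\delta$, applying~\eqref{eq:half} to $\cN^c$ shows that $k$ plus steps at least halve $2S(\rho)-I(\cN)$.

In every case, the $2^k$ descendants of $\cN$ satisfy the hypothesis of Lemma~\ref{lem:contract} with $\kappa=1/2$ and $x=I(\cN)/(2S(\rho))$. So every $k$ levels multiply the average of $f$ by at most $1-2^{-k}/72$. By concavity, the levels left over do not increase it.
\end{proof}

\section{Complementary Remarks}

\subsection{Rearrangement is unavoidable}
\label{subsec:necessary}

Let $\cX$ be finite, and suppose that words of length $\ell$ with different types have different probabilities under $P^\ell$. This holds for almost every $P$, and for every non-uniform $P$ on $\{0,1\}$. A bijection that preserves $P^\ell$ must then send each word to a rearrangement of itself. On $\{0,1\}^2$ the only such bijections are the identity and the transposition, and neither changes the channel. So three is the smallest possible size of a classical kernel that preserves and polarizes under all input laws.

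Polynomial error bounds are also the best that this recursion can give with i.i.d.\ inputs.

\begin{proposition}
\label{prop:floor}
Let $g$ be any bijection of $\{0,1\}^\ell$, $\ell\ge2$, that rearranges its argument. For every $P$, every $W$ and every $\bs\in\{1,\dots,\ell\}^n$,
$$
P_e(W^\bs)\ge N^{-(\ell-1)\log_\ell(1/P(0))}\,P_e(W).
$$
\end{proposition}
\begin{proof}
The kernel fixes the zero word and sends the $i$th unit vector to some unit vector, say the $j$th. Reveal to the receiver of $W^{(i)}$ all inputs other than $U_i$. With probability $P(0)^{\ell-1}$ they are all zero. In that case $X_j=U_i$ and the other $X$'s are zero. Hence $P_e(W^{(i)})\ge P(0)^{\ell-1}P_e(W)$, and the claim follows by induction.
\end{proof}

The exponent tends to $0$ as $P(0)\to1$. This is why the proof of Theorem~\ref{thm:code} lets $m$ depend on $\theta$ and $A$, although $m=1$ suffices for polarization.

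\subsection{A method to reduce the error probability}

The limitation in Proposition~\ref{prop:floor} can be avoided by an outer code whose check bits are carried by exchanges. This resembles the placing of check bits on signs in probabilistic amplitude shaping~\cite{BSS}.

\begin{proposition}
\label{prop:outer}
Let $\cX$ be finite, $I(W)>0$ and $\beta<1$. There are $\mu'<\infty$ and a sequence of constant-composition codes with lengths $N\to\infty$, types tending to $P$, rates at least $I(W)-N^{-1/\mu'}$, and average error probabilities at most $2^{-N^\beta}$. With messages taken from a type class, they are encoded and decoded in $N(\log N)^{O(1)}$ operations.
\end{proposition}
\begin{proof}
Take the transform and the information set from the proof of Theorem~\ref{thm:code}, with $A=1$ and length $\nu$. With i.i.d.\ inputs, one block is decoded wrongly with probability at most $1/\nu$. Use $L=\nu^r$ blocks, where $r$ is an integer with $(r-1)/(r+1)>\beta$. Thus $N=\nu^{r+1}$.

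Reserve $\lceil L/\sqrt\nu\rceil$ blocks. Fill their information positions with i.i.d.\ symbols of law $P$ that are known to the receiver, and group these symbols into pairs. The information positions of the other blocks hold the data, which we first take to be i.i.d.\ as well. So are the frozen symbols.

From the data, compute the $4L$ check symbols of a systematic Reed--Solomon code over a field of size $2^{O(\log N)}$, one field element being used for each data letter. This gives $O(L\log N)$ check bits. Exchange the $j$th reserved pair with unequal entries if the $j$th check bit is $1$. There are $\Omega(L\sqrt\nu)$ reserved pairs, so enough of them are unequal except with probability $e^{-\Omega(L)}$. In the exceptional case, drop the remaining bits.

Given the data and the unordered contents of the pairs, the orders of the unequal pairs are independent fair bits. They remain so after the exchanges. Hence the inputs to all $L$ blocks are still i.i.d.\ with law $P$. Decode the blocks separately. By the Chernoff bound, at most $2L/\nu$ of them fail, except with probability $e^{-L/(3\nu)}$. Then at most $2L$ letters are wrong. Each spoils at most one Reed--Solomon symbol, so the data are recovered.

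The total error probability is $e^{-\Omega(\nu^{r-1})}$. Restricting the data to a type class and fixing the known symbols, as in Theorem~\ref{thm:code}, multiplies it by $O(N^q)$. The reserved blocks cost $O(\nu^{-1/2})$ in rate. The complexity bound follows from the standard fast algorithms for Reed--Solomon codes.
\end{proof}

\subsection{Continuous input alphabets}

The kernels $g_m$ are defined on all of $\mathbb R^\ell$, so changing the constellation requires no change in the gate. For the Gaussian channel with a power constraint, finitely supported distributions that satisfy the constraint strictly come arbitrarily close to capacity. Applied to such a distribution, Theorem~\ref{thm:code} gives subsets of Slepian's permutation modulation~\cite{Slepian}. All their codewords have the same energy, and for large $N$ each of them satisfies the constraint. Polarization under input laws that are not discrete is not treated here.

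\appendix

\subsection{Proof of Proposition~\ref{prop:relations}}

We use the inequality $h(t)\le(2\log2)\sqrt{t(1-t)}\le\sqrt{2t(1-t)}$. Its first part is \cite[Lemma~1(iii)]{STA} for the binary symmetric channel.

\subsubsection{Proof of \eqref{eq:binary}}
Let $Q_0,Q_1$ be the two output laws and $Q$ their mixture. Relative entropy is at least the squared Euclidean distance between square roots. So the mutual information is at least
$$
(1-t)\|\sqrt{Q_0}-\sqrt Q\|_2^2+t\|\sqrt{Q_1}-\sqrt Q\|_2^2\ge t(1-t)\|\sqrt{Q_0}-\sqrt{Q_1}\|_2^2=2t(1-t)(1-z).
$$
If $r$ is the posterior probability of the input $1$, the equivocation is $E[h(r)]\le E\sqrt{2r(1-r)}=z\sqrt{2t(1-t)}$. This gives the second bound.

\subsubsection{Proof of \eqref{eq:ID}}
Let $Q=\sum_aP(a)W_a$. From $\log x\le x-1$,
$$
I(W)\le\sum_y\sum_aP(a)\frac{(W_a(y)-Q(y))^2}{Q(y)}=\sum_{a<b}P(a)P(b)\sum_y\frac{(W_a(y)-W_b(y))^2}{Q(y)} .
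$$
Since $P(a)W_a\le Q$, we have $P(a)P(b)(\sqrt{W_a}+\sqrt{W_b})^2\le2(P(a)+P(b))Q$. Therefore
$$
I(W)\le4\sum_{a<b}(P(a)+P(b))(1-Z_{ab})\le4(q-1)D .
$$

\subsubsection{Proof of \eqref{eq:HG} and \eqref{eq:ZG}}
We have $2G=E\sum_cp(c)(1-p(c))$. The first inequality in~\eqref{eq:HG} follows from $1-x\le-\log x$, the second from $-x\log x\le h(x)$, and the third from the Cauchy--Schwarz inequality.

Next, $\sqrt{P(a)P(b)}\,Z_{ab}=E\sqrt{p(a)p(b)}\le\sqrt{G_{ab}}$. Summing over $a\ne b$ gives $Z(W)\le q\sqrt{2G}\le q\sqrt{H(W)}$. Finally, if $a$ maximizes $p$, then $1-p(a)\le\sum_{b\ne a}\sqrt{p(a)p(b)}$. Taking expectations gives $P_e(W)\le Z(W)$.

\subsection{Proof of Proposition~\ref{prop:chi}}

Let $\psi(t)=(t/2)/\sinh(t/2)$, with $\psi(0)=1$. This function is even and decreases on $[0,\infty)$. For $t\ge0$ it satisfies
\begin{equation}
\label{eq:psi}
\tfrac12(1+t)e^{-t/2}\le\psi(t)\le(1+t)e^{-t/2}.
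\end{equation}
In an eigenbasis of $\sigma$, with eigenvalues $\sigma_j$, define
$$
\|X\|_*^2=\sum_{j,k}|X_{jk}|^2\sqrt{\sigma_j\sigma_k}\;\psi\bigl(\log(\sigma_j/\sigma_k)\bigr),\qquad
\chi(\cN)=\sum_{r,s}\|Ma_{rs}\|_*^2 .
$$
Since $\psi\le1$, we have $\|Ma_{rs}\|_*^2\le\|Ma_{rs}\|_\sigma^2\le\lambda(T)\|a_{rs}\|_\rho^2$. So $\chi(\cN)\le C_1\lambda(T)$.

\subsubsection{Comparison with $I(\cN)$}
Let $L(x,y)=(x-y)/(\log x-\log y)$ be the logarithmic mean, with $L(x,x)=x$. We use the following result of Gao and Rouz\'e~\cite[Section~2]{GR}. Let $\omega$ be a positive definite state with eigenvalues $w_j$, and let $\tau$ be a state with $\tau\le c\,\omega$. Then, in an eigenbasis of $\omega$,
$$
k(c)\sum_{j,k}\frac{|(\tau-\omega)_{jk}|^2}{L(w_j,w_k)}\le D(\tau\|\omega)\le\sum_{j,k}\frac{|(\tau-\omega)_{jk}|^2}{L(w_j,w_k)},
$$
where $k(c)>0$ depends only on $c$.

Take $\varphi=\sum_{r,s}\sqrt{\rho_r\rho_s}\,e_{rs}\otimes e_{rs}$, $\tau=(\mathrm{id}\otimes\cN)(\varphi)$ and $\omega=\rho\otimes\sigma$. Then $D(\tau\|\omega)=I(\cN)$. From $\varphi\le\theta^{-2}\rho\otimes\rho$ we get $\tau\le\theta^{-2}\omega$. Moreover,
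$$
\tau-\omega=\sum_{r,s}e_{rs}\otimes\sigma^{1/2}(Ma_{rs})\sigma^{1/2}.
$$
The mean $L$ is increasing and homogeneous, so $L(\rho_r\sigma_j,\rho_s\sigma_k)$ lies between $\theta L(\sigma_j,\sigma_k)$ and $L(\sigma_j,\sigma_k)$. Also $xy/L(x,y)=\sqrt{xy}\,\psi(\log(x/y))$. So the sum in the quoted result lies between $\chi(\cN)$ and $\chi(\cN)/\theta$. This proves the comparison.

\subsubsection{The minus step}
Write $\chi=\chi(\cN)$, and apply $M\otimes M$ to~\eqref{eq:decomp}. In the inner product that defines $\|\cdot\|_*$ for $\sigma\otimes\sigma$, the matrices $X\otimes\one$ and $X'\otimes Y$ are orthogonal whenever $\tr(\sigma Y)=0$. The same holds with the two factors interchanged. Since $\tr(\sigma Ma)=\tr(\rho a)$, the three terms remain orthogonal. Also $\|X\otimes\one\|_*=\|\one\otimes X\|_*=\|X\|_*$. Each $\Gamma a_{rs}$ is a fixed linear combination of tensor products of the $a_{r's'}$. So~\eqref{eq:Phi} and~\eqref{eq:weight} give
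\begin{equation}
\label{eq:chiminus}
\chi(\cN^-)\le(1-\theta)\chi+C_2\max_{X,X'}\|X\otimes X'\|_*^2,
\end{equation}
where $X,X'$ range over the $d^2$ matrices $Ma_{rs}$. It remains to show that the maximum is $o(\chi)$ as $\chi\to0$, uniformly in $\cN$.

Define a measure $\pi$ on $[0,\infty)$ as follows. For each of these matrices $X$ and each $j,k$, place the mass $|X_{jk}|^2\max\{\sigma_j,\sigma_k\}$ at the point $|\log(\sigma_j/\sigma_k)|$. Since $M$ is unital and completely positive, each $X$ has operator norm at most $1$. It therefore contributes total mass at most $\tr\sigma(XX^\dagger+X^\dagger X)\le2$. Together with~\eqref{eq:psi}, this gives
$$
\pi([0,\infty))\le2d^2,\qquad\int(1+t)e^{-t}\,d\pi(t)\le2\chi .
$$
For $t,u\ge0$ we have $\psi(\pm t\pm u)\le\psi(|t-u|)$. Hence
$$
\|X\otimes X'\|_*^2\le\iint e^{-(t+u)/2}\psi(|t-u|)\,d\pi(u)\,d\pi(t)
\le2\iint_{u\le t}(1+t-u)e^{-t}\,d\pi(u)\,d\pi(t).
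$$
For $u\le t$ we have $1+t\le(1+u)(1+t-u)$. Also $(1+x)^2e^{-x}\le2$ for $x\ge0$. These two facts give
$$
(1+t-u)e^{-t}\le\frac{2(1+u)e^{-u}}{1+t}.
$$
Consequently, for every $v>0$,
$$
\|X\otimes X'\|_*^2\le8\chi\int\frac{d\pi(t)}{1+t}\le8\chi\Bigl(2\chi e^v+\frac{2d^2}{1+v}\Bigr),
$$
where the integral was split at $t=v$. Choose $v$ large and then $\chi_0$ small. For $\chi\le\chi_0$, the last term of~\eqref{eq:chiminus} is then at most $\theta\chi/2$, as required.

\end{document}
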